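# The Approximation Threshold of the Maximum Singularity Degree for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum singularity degree (MSD) of a feasible semidefinite program is the largest number of steps that facial reduction can take on it. For matrices of order $n$ it is at most $n$, and Hu proved that computing it is NP-hard.

We show that, for an absolute constant $\delta>0$, distinguishing $\mathrm{MSD}=2$ from $\mathrm{MSD}\ge n-n^{1-\delta}$ is hard for the existential theory of the reals ($\exists\mathbb R$), and hence NP-hard. This holds for programs with polynomially bounded integer data, a single known feasible point, and singularity degree one. We deduce that deciding $\mathrm{MSD}\ge d$ is $\exists\mathbb R$-complete for every fixed $d\ge3$, and that approximating MSD within a factor $n/2-n^{1-\delta}$ is $\exists\mathbb R$-hard. The constants $3$ and $1/2$ are sharp in the following sense. The number $\min\{\mathrm{MSD},2\}$ approximates MSD within $n/2$. It can be computed in polynomial time on the programs just described, and in polynomial time with a semidefinite feasibility oracle on all feasible programs.

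**Key Words:** semidefinite program, facial reduction, maximum singularity degree, exposing vector, hardness of approximation, existential theory of the reals

## 1 Introduction

A *semidefinite programming (SDP)* problem can be feasible without having a positive definite feasible point. The *facial reduction (FR)* method of Borwein and Wolkowicz [2] repairs this defect by passing to successively smaller faces of the semidefinite cone; see [5] for a survey. Each step involves the choice of an exposing vector, and the number of steps depends on these choices.

The least possible number of steps is the *singularity degree (SD)*, which governs the error bounds of Sturm [15]. Pataki [11] notes that the complexity of computing it is unknown. The greatest possible number is the *maximum singularity degree (MSD)*. Im and Wolkowicz [10] relate it to numerical difficulties in linear programming, and Hu [9] uses it to bound the singularity degree of relaxations of binary programs.

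The closest earlier result is Hu's theorem that deciding $\mathrm{MSD}\ge d$ is NP-hard [8, Theorem 3.3; Theorem 5.12 in the 2026 revision]. In the original reduction from 3SAT, the target $d$ grows with the formula, and the analysis separates length $d$ from length $d-2$. This leaves open whether MSD can be approximated within a constant factor, whether the problem is easy for fixed $d$, and for which class it is complete.

We answer these three questions. Let $n$ be the order of the matrix variable. Our results, in order of appearance, are:

- For an absolute constant $\delta>0$, distinguishing $\mathrm{MSD}=2$ from $\mathrm{MSD}\ge n-n^{1-\delta}$ is $\exists\mathbb R$-hard. This holds with data written in unary, a single known feasible point, and $\mathrm{SD}=1$ (Theorem 3.1 and Corollary 3.1).
- Deciding $\mathrm{MSD}\ge d$ is $\exists\mathbb R$-complete for every fixed $d\ge 3$ (Theorem 4.1). For $d\le2$ it can be decided in polynomial time with a semidefinite feasibility oracle (Theorem 4.2).
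- Approximating MSD within $n/2-n^{1-\delta}$ is $\exists\mathbb R$-hard. The factor $n/2$ is attainable in polynomial time when $\mathrm{SD}\le1$ and a rational feasible matrix of maximum rank is supplied, as it is for our hard instances. With the oracle it is attainable on all feasible programs (Theorem 4.3).

The reduction draws on several earlier ideas. From [8] we take the use of a zero diagonal entry to keep constraints inactive, and the constraints that we keep inactive form a chain as in Sturm's example [15]. We encode polynomial equations by moment matrices and use the flat extension theorem of Curto and Fialkow [4]. Guruswami, Ren and Tang [7] use moment matrices to obtain rank gaps over finite fields; see also [6] for the hardness of semidefinite rank constraints. Finally, we use the spaces of high-rank matrices of Roth [13] and of Cubitt, Montanaro and Winter [3].

A large ratio between ranks is not enough for our purpose. To obtain $\mathrm{MSD}=2$, we need every nonzero positive semidefinite form in a certain space to have a kernel of dimension at most one. For solvable instances, the same construction must contain such a form whose kernel is almost the whole space. Lemma 3.4 provides this and is the main new step.

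Section 2 fixes the notation and states the results that we quote. Section 3.1 converts kernel dimensions into lengths of FR sequences. Sections 3.2 and 3.3 construct the required space of forms, and Section 3.4 assembles the reduction. Section 4 gives the matching upper bounds.

## 2 Notation and Preliminaries

We write $\mathbb S^n$ for the real symmetric matrices of order $n$, with $\langle X,Y\rangle=\operatorname{tr}(XY)$, and $\mathbb S^n_+$ for the positive semidefinite (PSD) ones. The range of $X$ is $\operatorname{Im}X$, and $e_i$ is the $i$-th unit vector. A matrix $W\in\mathbb S^n$ is identified with the quadratic form $W(x)=x^TWx$. The zero set of a PSD form is its kernel.

For $A_1,\dots,A_m\in\mathbb S^n$ and $b\in\mathbb R^m$, put $\mathcal A(X)=(\langle A_i,X\rangle)_{i=1}^m$ and $\mathcal A^*(y)=\sum_i y_iA_i$. Define

$$
F:=\{X\in\mathbb S^n_+\mid \mathcal A(X)=b\},\qquad \mathcal L^\perp:=\{\mathcal A^*(y)\mid b^Ty=0\}. \tag{1}
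$$

In algorithmic statements the data are rational and time is measured in the Turing model.

Suppose $F\neq\emptyset$. We represent the face $\{X\succeq0\mid\operatorname{Im}X\subseteq V\}$ by the subspace $V\subseteq\mathbb R^n$. A *partial FR sequence* of length $d$ consists of *exposing vectors* $W_1,\dots,W_d\in\mathcal L^\perp$ and subspaces $\mathbb R^n=V_0\supsetneq\dots\supsetneq V_d$ such that

$$
W_i(x)\ge0\ \text{ for all }x\in V_{i-1},\qquad V_i=\{x\in V_{i-1}\mid W_i(x)=0\}.
$$

It is an *FR sequence* if it cannot be extended. The numbers $\mathrm{SD}(F)$ and $\mathrm{MSD}(F)$ are the least and greatest lengths of an FR sequence. Thus $\mathrm{MSD}(F)\le n$, and $\mathrm{MSD}(F)\ge d$ exactly when a partial FR sequence of length $d$ exists.

**Fact 2.1** ([2, 5]). *Every subspace in a partial FR sequence contains $\operatorname{Im}X$ for all $X\in F$. If $X^*\in F$ has maximum rank, then the sequence cannot be extended if and only if its last subspace is $\operatorname{Im}X^*$.*

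When $\mathrm{SD}(F)\le 1$, linear algebra detects sequences of length two.

**Lemma 2.1.** *Suppose $\mathrm{SD}(F)\le1$. Let $X^*\in F$ have maximum rank, and put $\mathcal S:=\{W\in\mathcal L^\perp\mid WX^*=0\}$. Then $\mathcal S=\operatorname{span}(\mathcal L^\perp\cap\mathbb S^n_+)$ and*

$$
\min\{\mathrm{MSD}(F),2\}=\min\{\dim\mathcal S,2\}.
$$

*Proof.* A PSD matrix $W\in\mathcal L^\perp$ satisfies $\langle W,X^*\rangle=0$, so it lies in $\mathcal S$. If $X^*\succ0$, then $\mathcal S=\{0\}$ and $\mathrm{MSD}(F)=0$.

Otherwise there is a nonzero PSD matrix $W^*\in\mathcal S$ with kernel $\operatorname{Im}X^*$. For every $W\in\mathcal S$, the matrix $W+\lambda W^*$ is PSD for large $\lambda$, which proves the first assertion. If $\dim\mathcal S=1$, the first exposing vector must be a multiple of $W^*$, and $\mathrm{MSD}(F)=1$. If $W\in\mathcal S$ is not a multiple of $W^*$, take the least $\lambda$ with $W+\lambda W^*\succeq0$. This matrix is nonzero and its kernel strictly contains $\ker W^*$. Hence $(W+\lambda W^*,W^*)$ is an FR sequence of length two. □

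The class $\exists\mathbb R$ consists of the decision problems with a polynomial-time many-one reduction to the real solvability of a system of polynomial equations with integer coefficients. It contains NP. We reduce from the following problem.

**ETR-INV**
INSTANCE: A nonempty set of variables, and equations of the forms $x=1$, $x+y=z$ and $xy=1$ in these variables.
QUESTION: Is there a solution with every variable in $[1/2,2]$?

**Fact 2.2** ([1, Theorem 7 in the arXiv version]). *ETR-INV is $\exists\mathbb R$-complete.*

**Fact 2.3** (Flat extension theorem [4]). *Let a real number $m_\alpha$ be given for each monomial $\alpha$ of degree at most $2t$ in a finite set $S$ of variables. For $j\le t$, let $M_j=(m_{\alpha\beta})$ be the matrix indexed by the monomials of degree at most $j$. Suppose $M_t\succeq0$ and $\operatorname{rank}M_t=\operatorname{rank}M_{t-1}=\rho\ge1$. Then there are a set $\Omega\subseteq\mathbb R^S$ of $\rho$ points and weights $\mu_\omega>0$ such that $m_\alpha=\sum_{\omega\in\Omega}\mu_\omega\alpha(\omega)$ whenever $\deg\alpha\le2t$.*

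## 3 Hardness of the Maximum Singularity Degree

### 3.1 From Kernels to FR Sequences

Let $\mathcal Q$ be a linear space of quadratic forms in $z=(z_1,\dots,z_\nu)$ that contains a positive definite form $\Psi$. Put $n:=\nu+1$ and write the vectors of $\mathbb R^n$ as $(z,w)$. We regard the members of $\mathcal Q$ as forms on $\mathbb R^n$ that do not depend on $w$. Define

$$
C_i(z,w):=z_{i+1}^2+2wz_i\qquad(i=1,\dots,\nu-1)
$$

and

$$
F_{\mathcal Q}:=\{X\in\mathbb S^n_+\mid X_{nn}=1,\ \langle\Theta,X\rangle=0\ (\Theta\in\mathcal Q),\ \langle C_i,X\rangle=0\ (1\le i<\nu)\}. \tag{2}
$$

The equations indexed by $\mathcal Q$ need only be listed for a spanning set. For this program, $\mathcal L^\perp=\mathcal Q+\operatorname{span}\{C_1,\dots,C_{\nu-1}\}$. Kernels of members of $\mathcal Q$ are always taken in $\mathbb R^\nu$.

**Lemma 3.1.** *The program* (2) *has the following properties.*

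1. *$F_{\mathcal Q}=\{e_ne_n^T\}$ and $\mathrm{SD}(F_{\mathcal Q})=1$.*
2. *If $\dim\mathcal Q\ge2$ and every nonzero PSD form in $\mathcal Q$ has a kernel of dimension at most one, then $\mathrm{MSD}(F_{\mathcal Q})=2$.*
3. *If $\Theta\in\mathcal Q$ is PSD and $\ker\Theta\subseteq\{z\mid z_1=0\}$, then $\mathrm{MSD}(F_{\mathcal Q})\ge n-\operatorname{rank}\Theta$.*

*Proof.* (1) If $X\succeq0$ and $\langle\Psi,X\rangle=0$, then $X$ is a multiple of $e_ne_n^T$. No form in $\mathcal L^\perp$ has a $w^2$ term, so $e_ne_n^T$ is feasible. The single exposing vector $\Psi$ reaches its range.

(2) Let $W_1=\Theta+\sum_i y_iC_i$, with $\Theta\in\mathcal Q$, be the first exposing vector of an FR sequence. For fixed $z$, the function $W_1(z,w)$ is affine in $w$ with slope $2\sum_i y_iz_i$. It is nonnegative, so this slope vanishes for every $z$. Hence $y=0$, and $\Theta$ is a nonzero PSD form.

It follows that $V_1=\ker\Theta\times\mathbb R$ has dimension at most two. Every later subspace contains $e_n$, so at most one more step is possible. The reverse inequality $\mathrm{MSD}(F_{\mathcal Q})\ge2$ follows from Lemma 2.1, because $\mathcal Q\subseteq\mathcal S$.

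(3) Put $K_i:=\{z\in\ker\Theta\mid z_1=\dots=z_i=0\}$. Then $K_1=\ker\Theta$ and $K_\nu=\{0\}$. Use the nonzero form $\Theta$ as the first exposing vector, which gives $K_1\times\mathbb R$.

On $K_i\times\mathbb R$, the form $C_i$ equals $z_{i+1}^2$. It is therefore nonnegative there, with zero set $K_{i+1}\times\mathbb R$. Each difference $\dim K_i-\dim K_{i+1}$ is zero or one. Keeping the $C_i$ for which it is one gives exactly $\dim\ker\Theta$ further steps. The total length is $1+\nu-\operatorname{rank}\Theta$. □

### 3.2 Encoding Equations by Moment Matrices

For a constant $c$, the next lemma is a standard application of Fact 2.3 to a full moment matrix. We need the running time to be polynomial in $c$ as well. We therefore keep only monomials in at most four variables, and connect the resulting local measures through separating linear forms. Such forms are a familiar device in polynomial system solving [14].

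**Lemma 3.2.** *Given an ETR-INV instance of length $\sigma$ and an integer $c\ge2$, one can compute in time polynomial in $\sigma$ and $c$ a basis of a nonzero subspace $\mathcal H\subseteq\mathbb S^k$, where $k\ge c+1$, with the following properties.*

1. *The basis matrices have integer entries bounded by a polynomial in $\sigma$ and $c$.*
2. *If the instance is solvable, then $\mathcal H$ contains a matrix $vv^T\ne0$.*
3. *If $\mathcal H$ contains a nonzero PSD matrix of rank at most $c$, then the instance is solvable.*

*Proof.* **Construction.** Replace each ETR-INV variable by $2\xi$, where $\xi$ is a new variable. Express the bound $1/4\le\xi\le1$ by the equation $(4\xi-1)(1-\xi)=\eta^2$, where $\eta$ is another new variable. This equation also forces $|\eta|\le3/4$.

We obtain an equivalent system $f=0$ $(f\in\mathcal E)$ in variables that we rename $x_1,\dots,x_q$. Each $f\in\mathcal E$ has degree at most two, involves at most three variables, and has bounded integer coefficients. Every real solution lies in $[-1,1]^q$.

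Let $T:=\{2,\dots,qc^2+1\}$. For $1\le i\le q$ and $\tau\in T$, introduce a variable $y_{i,\tau}$. Let $\mathcal E'$ consist of $\mathcal E$ and the linear polynomials

$$
\tau y_{i,\tau}-y_{i-1,\tau}-x_i,\qquad\text{where } y_{0,\tau}:=0. \tag{3}
$$

Since $\tau\ge2$, every solution of $\mathcal E$ extends to a solution of $\mathcal E'$ with all coordinates in $[-1,1]$.

Let $\mathcal B$ be the set of monomials in the $x_i$ and $y_{i,\tau}$ that have degree at most $2c$ and involve at most four distinct variables. It includes the constant monomial $\mathbf 1$. We index rows and columns by $\mathcal B\cup\{*\}$, so $k:=|\mathcal B|+1$ is polynomially bounded and $k\ge c+1$. For $h\in\operatorname{span}\mathcal B$, let $\vec h\in\mathbb R^k$ be its coefficient vector, with zero in position $*$. Define $\mathcal H$ as the space of all $H\in\mathbb S^k$ satisfying

$$
H_{\alpha,\beta}=H_{\alpha',\beta'}\quad\text{for all }\alpha,\beta,\alpha',\beta'\in\mathcal B\text{ with }\alpha\beta=\alpha'\beta', \tag{4}
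$$

$$
\sum_{f\in\mathcal E'}\vec f^{\,T}H\vec f=0,\qquad \operatorname{tr}H=kH_{\mathbf 1,\mathbf 1}. \tag{5}
$$

This space is nonzero, since it contains $e_*e_{\mathbf 1}^T+e_{\mathbf 1}e_*^T$.

**Property 1.** The solutions of (4) have a basis of zero-one matrices with disjoint supports. In that basis, (5) consists of two equations with polynomially bounded integer coefficients. Cramer's rule gives a basis of $\mathcal H$ whose nonzero coordinates are, up to sign, minors of order at most two of this system.

**Property 2.** Take a solution of $\mathcal E'$. For $\alpha\in\mathcal B$, let $v_\alpha\in[-1,1]$ be the value of $\alpha$ at this solution, and put $v_*:=(k-\sum_{\alpha\in\mathcal B}v_\alpha^2)^{1/2}$. Then $vv^T$ satisfies (4) and (5).

**Property 3.** Let $H\in\mathcal H$ be nonzero and PSD, with rank at most $c$. For $h,h'\in\operatorname{span}\mathcal B$, write $h\equiv h'$ if $H\vec h=H\vec h'$. This relation is preserved by linear combinations. By (5), we have $H_{\mathbf 1,\mathbf 1}>0$ and $f\equiv0$ for all $f\in\mathcal E'$. Linear combinations of (3) then give

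$$
y_{i,\tau}\equiv\sum_{j=1}^i\tau^{j-i-1}x_j. \tag{6}
$$

Let $S$ be a nonempty set of at most four variables. For $t\le 2c$, let $M_t$ be the principal submatrix of $H$ indexed by the monomials in $S$ of degree at most $t$. By (4), it is a moment matrix. The ranks of $M_c,\dots,M_{2c}$ are $c+1$ nondecreasing integers in $\{1,\dots,c\}$, so two consecutive ones agree. Fact 2.3 yields a set $\Omega_S\subseteq\mathbb R^S$ with $1\le|\Omega_S|\le c$, and positive weights, such that $\vec h^{\,T}H\vec h=\sum_{\omega\in\Omega_S}\mu_\omega h(\omega)^2$ for every $h\in\mathbb R[S]$ of degree at most $c$. For these $h$,

$$
h\equiv0\iff h\text{ vanishes on }\Omega_S. \tag{7}
$$

These sets are consistent with one another:

$$
\text{if }\emptyset\ne S\subseteq S'\text{ and }|S'|\le4,\text{ then }\Omega_S\text{ is the projection of }\Omega_{S'}\text{ to }\mathbb R^S. \tag{8}
$$

Indeed, by (7) the same polynomials of degree at most $c$ vanish on both sets. A set of at most $c$ points is determined by those polynomials, because any outside point is separated from it by a product of at most $c$ affine functions.

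*Claim.* For each $i\le q$, there are a variable $u$ and univariate real polynomials $g_1,\dots,g_i$ of degree at most $c$ such that $x_j\equiv g_j(u)$ for all $j\le i$.

For $i=1$, take $u=x_1$. Suppose that $u,g_1,\dots,g_{i-1}$ have been found, and put $S:=\{u,x_i\}$. Define

$$
\pi(\omega):=\big(g_1(\omega_u),\dots,g_{i-1}(\omega_u),\omega_{x_i}\big)\in\mathbb R^i\quad(\omega\in\Omega_S),\qquad
\ell_\tau(a):=\sum_{j=1}^i\tau^{j-i-1}a_j\quad(a\in\mathbb R^i).
$$

For $a\ne a'$, the expression $\tau^i\ell_\tau(a-a')$ is a nonzero polynomial in $\tau$ of degree less than $q$. Since $|\pi(\Omega_S)|\le c$ and $|T|=qc^2$, some $\tau\in T$ makes $\ell_\tau$ injective on $\pi(\Omega_S)$. Fix such a $\tau$. By interpolation, there are polynomials $\tilde g_1,\dots,\tilde g_i$ of degree less than $c$ with

$$
\tilde g_j(\ell_\tau(a))=a_j\qquad\text{for all }a\in\pi(\Omega_S).
$$

Put $\tilde u:=y_{i,\tau}$. By (6) and the induction hypothesis,

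$$
\tilde u\equiv\sum_{j<i}\tau^{j-i-1}g_j(u)+\tau^{-1}x_i. \tag{9}
$$

Fix $j\le i$, put $S':=\{u,x_i,\tilde u,x_j\}$, and take any $\omega'\in\Omega_{S'}$. By (8), its projection $\omega$ lies in $\Omega_S$. Let $a:=\pi(\omega)$. Applying (7) to (9) gives $\omega'_{\tilde u}=\ell_\tau(a)$. We also have $\omega'_{x_j}=a_j$. For $j=i$ this is the definition of $\pi$, and for $j<i$ it follows from (7) and $x_j\equiv g_j(u)$. Therefore $x_j-\tilde g_j(\tilde u)$ vanishes on $\Omega_{S'}$, and (7) gives $x_j\equiv\tilde g_j(\tilde u)$. This proves the claim.

Apply the claim with $i=q$ and choose $\theta\in\Omega_{\{u\}}$. For $f\in\mathcal E$, let $S$ consist of $u$ and the variables of $f$. By (8), some $\omega\in\Omega_S$ has $\omega_u=\theta$. By (7), we have $f(\omega)=0$ and $\omega_{x_j}=g_j(\theta)$ for each variable $x_j$ of $f$. Thus the point $(g_1(\theta),\dots,g_q(\theta))$ satisfies every equation in $\mathcal E$. □

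### 3.3 Forms with Very Small or Very Large Kernels

Fix integers $c\ge2$ and $k\ge c+1$, and put $r:=(c+1)k$. For $H\in\mathbb S^k$ and $Z\in\mathbb R^{k\times r}$, write

$$
Q_H(Z):=\operatorname{tr}(Z^THZ).
$$

We restrict this form to a space of matrices of high rank. The space is the diagonal construction of [3, 13], with the entries reduced modulo a prime to keep them small.

Choose a prime $p$ with $k<p\le2k$. Let $G\in\mathbb Z^{k\times(c+1)}$ have entries $G_{ij}:=i^{j-1}\bmod p$, taken in $\{0,\dots,p-1\}$. Any $c+1$ rows of $G$ form a matrix that is nonsingular modulo $p$, and hence over $\mathbb R$. Consequently, $G\gamma$ has at most $c$ zero entries for every nonzero $\gamma\in\mathbb R^{c+1}$.

Let $\mathcal M\subseteq\mathbb R^{k\times r}$ be the space of matrices $Z$ of the form

$$
Z_{i,i+a}=(G\gamma_a)_i\qquad(1\le i\le k,\ 0\le a\le r-k), \tag{10}
$$

with all other entries zero, where $\gamma_0,\dots,\gamma_{r-k}\in\mathbb R^{c+1}$ are arbitrary. The entries of the vectors $\gamma_a$ serve as coordinates on $\mathcal M$, and

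$$
D:=\dim\mathcal M=(c+1)(r-k+1)=cr+c+1. \tag{11}
$$

**Lemma 3.3.** *The space $\mathcal M$ has the following properties.*

1. *Every nonzero $Z\in\mathcal M$ has rank at least $k-c$.*
2. *If $H\in\mathbb S^k$ has rank at most $c$ and $Q_H\ge0$ on $\mathcal M$, then $H\succeq0$.*

*Proof.* (1) Let $a$ be least with $\gamma_a\ne0$. Columns $a+1,\dots,a+k$ of $Z$ form an upper triangular matrix with diagonal $G\gamma_a$. This diagonal has at least $k-c$ nonzero entries, and the principal submatrix on those positions is nonsingular.

(2) For a subspace $U\subseteq\mathbb R^k$, put

$$
\mathcal M_U:=\{Z\in\mathcal M\mid Z^Tu=0\text{ for all }u\in U\}.
$$

Enlarging $U$ by one dimension lowers $\dim\mathcal M_U$ by at most $r$. Moreover, $\mathcal M_{\{0\}}=\mathcal M$, and part (1) gives $\mathcal M_U=\{0\}$ when $\dim U=c+1$. Thus, whenever $\dim U\le c$,

$$
D-r\dim U\le\dim\mathcal M_U\le r(c+1-\dim U).
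$$

Take $U=\operatorname{Im}H$, and let $U_+$ be the span of the eigenvectors with positive eigenvalues. Suppose that $H$ has a negative eigenvalue. Then $\dim U_+\le\dim U-1$, and $D>cr$ gives

$$
\dim\mathcal M_{U_+}>r(c+1-\dim U)\ge\dim\mathcal M_U.
$$

Choose $Z\in\mathcal M_{U_+}\setminus\mathcal M_U$, and let $H=\sum_i\lambda_iu_iu_i^T$ be a spectral decomposition. In the sum $Q_H(Z)=\sum_i\lambda_i\|Z^Tu_i\|^2$, all terms with $\lambda_i>0$ vanish, while some term with $\lambda_i<0$ does not. Hence $Q_H(Z)<0$, a contradiction. □

We now take many copies of $\mathcal M$ and couple them through one scalar variable. The coupling will turn the single equation $Q_H(M)=0$ into the matrix equation $HM=0$.

Put $N:=kr$, and let $E_1,\dots,E_N$ be the matrix units of $\mathbb R^{k\times r}$. Consider the space of tuples

$$
z=(s,Y_1,\dots,Y_N,Z_1,\dots,Z_N)\in\mathbb R\times\mathcal M^{2N}.
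$$

It has dimension $\nu:=1+2ND$. We identify it with $\mathbb R^\nu$ through the coordinates in (10), with $z_1=s$. For $H\in\mathbb S^k$, define

$$
\begin{aligned}
\Phi_H(z)&:=s^2\operatorname{tr}H+\sum_{j=1}^N\big(Q_H(Y_j+sE_j)+Q_H(Z_j)\big),\\
\Psi(z)&:=s^2+\sum_{j=1}^N\big(Q_I(Y_j)+Q_I(Z_j+sE_j)\big).
\end{aligned} \tag{12}
$$

The form $\Phi_H$ depends linearly on $H$, and $\Psi$ is positive definite.

**Lemma 3.4.** *Let $H\in\mathbb S^k$ and $\lambda\in\mathbb R$.*

1. *If $H=vv^T\ne0$, then $\Phi_H$ is PSD, $\operatorname{rank}\Phi_H\le1+2Nr$, and $\ker\Phi_H\subseteq\{z\mid s=0\}$.*
2. *If $\Phi_H+\lambda\Psi$ is PSD and its kernel has dimension at least two, then $\lambda=0$, $H\succeq0$ and $\operatorname{rank}H\le c$.*
3. *If $\Phi_H+\lambda\Psi=0$, then $H=0$ and $\lambda=0$.*

*Proof.* (1) We have $Q_H(Z)=\|Z^Tv\|^2$. Hence $\Phi_H$ is a sum of $1+2Nr$ squares of linear forms, one of which is $\|v\|^2s^2$.

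(2) Put $\Theta:=\Phi_H+\lambda\Psi$. On the hyperplane $s=0$,

$$
\Theta=\sum_{j=1}^N\big(Q_{H+\lambda I}(Y_j)+Q_{H+\lambda I}(Z_j)\big).
$$

Thus $Q_{H+\lambda I}\ge0$ on $\mathcal M$. The kernel of $\Theta$ contains a nonzero vector in this hyperplane, and every summand vanishes at that vector. So there is a nonzero $M\in\mathcal M$ with $Q_{H+\lambda I}(M)=0$.

Fix any $j$. Evaluate $\Theta$ at $s=1$ and $Y_j=tM$, with all other components zero. The coefficient of $t^2$ is $Q_{H+\lambda I}(M)=0$, so the value is

$$
\Theta(1,0,\dots,0)+2t\operatorname{tr}(E_j^THM).
$$

With $Z_j=tM$ in place of $Y_j=tM$, the value is

$$
\Theta(1,0,\dots,0)+2t\lambda\operatorname{tr}(E_j^TM).
$$

Both expressions are nonnegative for every real $t$, so both coefficients of $t$ vanish. Since $j$ was arbitrary,

$$
HM=0\qquad\text{and}\qquad\lambda M=0.
$$

The second equation gives $\lambda=0$. The first gives $\operatorname{rank}H\le c$, by Lemma 3.3(1). Now $Q_H\ge0$ on $\mathcal M$, and Lemma 3.3(2) gives $H\succeq0$.

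(3) By part (2), $\lambda=0$ and $H\succeq0$. Then $0=\Phi_H(1,0,\dots,0)\ge\operatorname{tr}H$, so $H=0$. □

### 3.4 $\exists\mathbb R$-hardness

**Theorem 3.1.** *Given an ETR-INV instance of length $\sigma$ and an integer $c\ge2$, one can construct in time polynomial in $\sigma$ and $c$ an SDP problem* (1) *of order $n\ge2c$ with the following properties.*

1. *The data are integers bounded by a polynomial in $\sigma$ and $c$. Moreover, $F=\{e_ne_n^T\}$ and $\mathrm{SD}(F)=1$.*
2. *If the instance is solvable, then $\mathrm{MSD}(F)\ge n-n/c$.*
3. *If the instance is not solvable, then $\mathrm{MSD}(F)=2$.*

*Proof.* Compute $\mathcal H\subseteq\mathbb S^k$ by Lemma 3.2. With the forms in (12), put

$$
\mathcal Q:=\{\Phi_H+\lambda\Psi\mid H\in\mathcal H,\ \lambda\in\mathbb R\},\qquad F:=F_{\mathcal Q}.
$$

As a spanning set of $\mathcal Q$, use $\Psi$ and the forms $\Phi_H$ for $H$ in the computed basis. By (11),

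$$
n=2+2ND=2+2N(cr+c+1)\ge c(1+2Nr). \tag{13}
$$

In particular, $n\ge2c$, and $n$ is polynomial in $k$ and $c$. Each entry of a matrix representing (12) is a sum of polynomially many products of at most three polynomially bounded integers. This proves the bounds on the data and the running time. The rest of property 1 is Lemma 3.1(1).

Suppose the instance is solvable. By Lemma 3.2(2), $\mathcal H$ contains some $H=vv^T\ne0$. Lemma 3.4(1) allows us to apply Lemma 3.1(3) to $\Phi_H$. Together with (13), this gives

$$
\mathrm{MSD}(F)\ge n-(1+2Nr)\ge n-n/c.
$$

Suppose the instance is not solvable, and let $\Phi_H+\lambda\Psi\in\mathcal Q$ be nonzero and PSD. If its kernel had dimension at least two, Lemma 3.4(2) would give $\lambda=0$, and $H$ would be a nonzero PSD matrix in $\mathcal H$ of rank at most $c$. This contradicts Lemma 3.2(3). Also, $\dim\mathcal Q=\dim\mathcal H+1\ge2$ by Lemma 3.4(3). Hence Lemma 3.1(2) gives $\mathrm{MSD}(F)=2$. □

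**Corollary 3.1.** *There is an absolute constant $\delta>0$ such that it is $\exists\mathbb R$-hard, and hence NP-hard, to distinguish*

$$
\mathrm{MSD}(F)\ge n-n^{1-\delta}\qquad\text{from}\qquad\mathrm{MSD}(F)=2.
$$

*This remains true when the data are integers written in unary, $F=\{e_ne_n^T\}$, $\mathrm{SD}(F)=1$, and $n$ exceeds any fixed constant.*

*Proof.* In Theorem 3.1, we have $n\le(\sigma c)^C$ for an absolute constant $C\geq1$. Given a constant $c_0\ge2$, take $c:=\max\{\sigma,c_0\}$. The construction then runs in time polynomial in $\sigma$, and $c_0<n\le c^{2C}$. With $\delta:=1/(2C)$, we obtain $n/c\le n^{1-\delta}$. □

## 4 Matching Upper Bounds

### 4.1 FR Sequences of Length at Least Three

We consider the decision problem of [8].

**MSD-SDP**
INSTANCE: Rational data for (1) and a positive integer $d$.
QUESTION: Is $F$ nonempty with $\mathrm{MSD}(F)\ge d$?

**Theorem 4.1.** *MSD-SDP is $\exists\mathbb R$-complete, and it remains so for every fixed $d\ge3$.*

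*Proof.* For hardness, apply Theorem 3.1 with $c=d$. Solvable instances give $\mathrm{MSD}(F)\ge n-n/c\ge n/2\ge d$. The others give $\mathrm{MSD}(F)=2<d$.

For membership, reject if $d>n$. Otherwise, express $F\neq\emptyset$ by $\mathcal A(R_0R_0^T)=b$, with an unknown $R_0\in\mathbb R^{n\times n}$. Put $P_0:=I$. For $i=1,\dots,d$, introduce unknowns $y^i\in\mathbb R^m$ and $B_i,P_i,R_i,U_i\in\mathbb R^{n\times n}$, subject to

$$
b^Ty^i=0,\qquad B_i=P_{i-1}\mathcal A^*(y^i)P_{i-1}=R_iR_i^T,\qquad\operatorname{tr}B_i=1, \tag{14}
$$

$$
P_i=P_i^T=P_i^2=P_{i-1}P_i,\qquad B_iP_i=0,\qquad P_{i-1}-P_i=U_iB_i. \tag{15}
$$

Suppose $P_{i-1}$ is the orthogonal projection onto $V_{i-1}$. Then (14) says that $\mathcal A^*(y^i)\in\mathcal L^\perp$ is nonnegative and nonzero on $V_{i-1}$, with a normalization. The first two conditions in (15) make $P_i$ the orthogonal projection onto a subspace of $V_i:=V_{i-1}\cap\ker B_i$. The last condition forces $P_i$ to fix every vector of $V_i$. Hence every solution gives a partial FR sequence of length $d$.

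Conversely, such a sequence gives a solution after scaling its exposing vectors, with $U_i$ the Moore–Penrose inverse of $B_i$. The system has polynomial size, so the problem is in $\exists\mathbb R$. □

### 4.2 FR Sequences of Length at Most Two

A *semidefinite feasibility oracle* decides exactly whether a rational system of linear equations and linear matrix inequalities has a real solution.

**Theorem 4.2.** *Let $F\ne\emptyset$. The number $\min\{\mathrm{MSD}(F),2\}$ can be computed in polynomial time in each of the following settings.*

1. *$\mathrm{SD}(F)\le1$, and a rational matrix of maximum rank in $F$ is supplied.*
2. *A semidefinite feasibility oracle is available.*

*Proof.* In the first setting, compute $\dim\mathcal S$ by Gaussian elimination and apply Lemma 2.1.

In the second setting, put $\mathcal D:=\mathcal L^\perp\cap\mathbb S^n_+$. We claim that $\mathrm{SD}(F)\le1$ exactly when the system

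$$
X\succeq0,\quad t\ge1,\quad\mathcal A(X)=tb,\quad W\in\mathcal D,\quad X+W\succeq I \tag{16}
$$

is feasible. If $\mathrm{SD}(F)\le1$, there are $X^*\in F$ and $W^*\in\mathcal D$, possibly zero, with $\ker W^*=\operatorname{Im}X^*$. A large multiple of $(X^*,1,W^*)$ solves (16). Conversely, a solution of (16) has $X/t\in F$ and $WX=0$. Since $X+W\succ0$, it follows that $\ker W=\operatorname{Im}X$, and Fact 2.1 gives $\mathrm{SD}(F)\le1$.

If (16) is infeasible, return $2$. Otherwise, by Lemma 2.1, it suffices to determine $\min\{\dim\operatorname{span}\mathcal D,2\}$. This dimension is at least one exactly when some $W\in\mathcal D$ has trace one. It is at least two exactly when, for some pair $(i,j)$, the system

$$
W,W'\in\mathcal D,\qquad\operatorname{tr}W=\operatorname{tr}W',\qquad W_{ij}-W'_{ij}=1
$$

is feasible. At most $n^2+2$ queries are needed in total. □

Ramana [12] constructs in polynomial time, from any rational semidefinite system, another one that is feasible exactly when the first is infeasible. Semidefinite feasibility and infeasibility therefore both lie in $\exists\mathbb R$. For $d\le2$, the proof above expresses MSD-SDP as a Boolean combination of such questions, so the problem and its complement both lie in $\exists\mathbb R$. The bound $d\ge3$ in Theorem 4.1 thus cannot be lowered unless $\exists\mathbb R$ is closed under complement.

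### 4.3 The Approximation Threshold

An algorithm *approximates MSD within a factor $\rho(n)$* if it returns a rational number $a$ with $a\le\mathrm{MSD}(F)\le\rho(n)\,a$.

**Theorem 4.3.** *Let $\delta$ be as in Corollary 3.1.*

1. *In either setting of Theorem 4.2, MSD can be approximated within $n/2$ in polynomial time for all $n\ge2$.*
2. *Approximating MSD within $n/2-n^{1-\delta}$ for all sufficiently large $n$ is $\exists\mathbb R$-hard, even in the first setting.*

*Proof.* For (1), return $a=\min\{\mathrm{MSD}(F),2\}$. This is exact when $\mathrm{MSD}(F)\le2$. Otherwise, $a=2$ and $\mathrm{MSD}(F)\le n=(n/2)a$.

For (2), use the instances of Corollary 3.1 with $n$ large, and supply the matrix $e_ne_n^T$. When $\mathrm{MSD}(F)=2$, the output satisfies $a\le2$. In the other case,

$$
a\ge\frac{n-n^{1-\delta}}{n/2-n^{1-\delta}}>2.
$$

Comparing $a$ with $2$ therefore decides ETR-INV. □

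We have not optimized $\delta$. In particular, we leave open whether Corollary 3.1 holds with $n-n^{\varepsilon}$ in place of $n-n^{1-\delta}$ for every $\varepsilon>0$.
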